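# A Short Proof of the Corrected Simulation Theorem for Variable Abstraction in Timed Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable abstraction reduces a real-time multi-agent system by guessing the values of selected variables instead of storing them. Its correctness theorem, due to Kim, Jamroga, Penczek and Petrucci, says that the abstract model simulates the concrete one and therefore preserves universal timed branching-time properties. We give a short proof that tracks a single set: the variables on which the two models currently disagree. The guesses are assumed to include all reachable values. The proof covers the removal of arbitrary variables from the combined graph, the agent-by-agent removal of local variables, and the agent-by-agent removal of shared variables under two compatibility conditions. The published statement is false as printed. Counterexamples show that its relation must be restricted and that neither condition can be dropped.

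**Keywords:** model checking; abstraction; timed automata; simulation

## 1 Introduction

Model checking of multi-agent systems (MAS) is limited mainly by the size of the global state space [2]. Reductions are therefore most useful when they act on the descriptions of the agents, before that space is built. Kim, Jamroga, Penczek and Petrucci [12] proposed such a reduction for real-time systems. The user selects variables to remove and a scope in which to remove them. An agent that needs a removed value guesses it, performs its action, and erases the value again.

Their main result [12, Theorem 4.1] is that a certain relation between concrete and abstract states is a timed simulation. By [12, Theorem 3.2], universal timed properties of the abstract model then hold in the concrete one.

In this paper, we derive the simulation from one invariant:

> *The concrete and the abstract state disagree only on variables that are currently hidden.*

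A correct guess removes all disagreement on the variables of the moving agent. The action creates none, and erasure creates it only on hidden variables. This calculation does not distinguish edges by their position relative to the scope, and it never uses the abstraction mapping. Applying it twice handles a synchronisation.

The statements in [12] need the following corrections, each forced by a counterexample in Section 5.

1. Related states must agree on all retained variables, not only on those occurring in the propositions.
2. The relation must be confined to concrete states covered by the guesses, for example the reachable ones.
3. When agents are abstracted separately, removed *shared* variables must satisfy two compatibility conditions. These are automatic for local variables, and for abstraction of the combined graph.
4. To preserve formulae, a simulation must answer actions by actions. Ours does.

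The abstraction procedure itself is unchanged. Corrections 1, 2 and 4 do not weaken the conclusion that the abstract model simulates the concrete one. Correction 3 is a real restriction, and without it that conclusion fails.

**Related Work.** Abstraction by over-approximation goes back to Cousot and Cousot [7] and, for temporal logic, to Clarke, Grumberg and Long [6]. The scheme studied here was introduced for untimed systems and local variables by Jamroga and Kim [9, 10], and extended to clocks in [12].

The proof in [12] is the closest to ours, and we take from it the choice of the abstract edge that matches a concrete one. That proof follows the individual assignments of an edge under a relation defined by cases. It treats one mapping, and applies the edge transformation directly to the combined graph. Our contribution is the calculation with disagreement sets, which also covers several mappings and separately abstracted agents, together with the corrections above.

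Comparing states on a location-dependent set of variables is familiar from dead-variable reduction [4, 13]. There the erased values are never read, so no guessing is needed. Preservation of universal formulae by lifting paths is classical [2, 8], and Section 3 is the timed form of that argument. General compositional frameworks for timed simulation with shared variables appear in [3, 5, 11]. Our proofs use no result from these works.

## 2 Reasoning about Timed MAS

We recall the setting of [12].

### 2.1 Agent Graphs with Clocks

Variables have finite domains, and $\mathit{Eval}_V$ is the set of evaluations of a set $V$ of variables. $\mathit{Cond}_V$ is the set of predicates over $V$. We write $g[K=\eta(K)]$ for the predicate $g$ with every variable $v\in K$ replaced by the constant $\eta(v)$. Clock constraints are conjunctions of comparisons of clocks, or differences of clocks, with integers. In particular, they are convex.

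**Definition 2.1 (TMAS graph).** A *timed MAS graph* $MG$ consists of agent graphs $G^1,\dots,G^N$. Each $G^i$ has finite sets of variables $\mathcal V^i$, clocks and locations $\mathit{Loc}^i$, an initial location, an initial evaluation, and a clock constraint (the *invariant*) at each location. It also has finitely many edges

$$l\xrightarrow{\;g,\ \mathfrak{cc},\ \varsigma,\ \alpha,\ X\;}m .$$

Here $g\in\mathit{Cond}_{\mathcal V^i}$ is the *guard*, $\mathfrak{cc}$ is a clock constraint, $\varsigma$ is $ch!$, $ch?$ or $-$, and $X$ is a set of clocks. The *action* $\alpha$ is a function on evaluations that reads and writes only $\mathcal V^i$.

A variable is *local* if it belongs to one agent, and *shared* otherwise. The agents agree on the initial values of shared variables. We put $\mathcal V=\bigcup_i\mathcal V^i$ and $\mathit{Loc}=\prod_i\mathit{Loc}^i$, and write $\eta_0$ for the initial evaluation of $\mathcal V$.

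### 2.2 Models

A *move* is either one edge labelled $-$, or a pair of edges of different agents labelled $ch!$ (the *sender*) and $ch?$ (the *receiver*).

**Definition 2.2 (Model).** The states of $\mathcal M(MG)$ are triples $(\mathbf l,\eta,\upsilon)$, where $\mathbf l=(l^1,\dots,l^N)\in\mathit{Loc}$, $\eta\in\mathit{Eval}_{\mathcal V}$, and $\upsilon$ is a clock valuation. The initial state has the initial locations, the evaluation $\eta_0$, and all clocks at zero. There are two kinds of transitions, and both require the invariants to hold before and after.

- A *delay* $\delta\ge0$ adds $\delta$ to every clock.
- An *action transition* executes a move whose edges leave the current locations, and whose guards and clock constraints all hold in the current state. The actions are applied, the sender's first. The agents involved go to the targets of their edges, and the listed clocks are reset.

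An atomic proposition is a predicate on variables or a location, with the evident meaning.

The *combined graph* $G_{MG}$ is the single agent graph with locations $\mathit{Loc}$ and one edge for each move from each global location. It has the same model as $MG$.

A state is *reachable* if finitely many transitions lead to it from the initial state.¹ A *path* is an infinite alternation of delays $\delta_0,\delta_1,\dots$ and action transitions, starting with a delay, such that $\sum_j\delta_j=\infty$.

The *positions* of a path $\pi$ are the pairs $p=(j,\delta)$ with $0\le\delta\le\delta_j$, ordered lexicographically. Position $p$ occurs at time $|p|=\delta_0+\dots+\delta_{j-1}+\delta$, and $\pi^p$ is the suffix starting there. By convexity, any part of a delay is itself a transition, so $\pi^p$ is a path.

¹ In [12], reachable states are those on initial paths. In the absence of deadlocks and timelocks, which is assumed there, both notions give the same reachable evaluations at each location.

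### 2.3 Logic

TACTL\* is the universal fragment of TCTL\*, which extends TCTL [1]. Its state formulae $\varphi$ and path formulae $\psi$ are

$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf A\psi,$$

$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\psi\,\mathsf U_I\,\psi\mid\psi\,\mathsf R_I\,\psi,$$

where $a$ is an atomic proposition and $I$ is a time interval. A state formula holds on a path if it holds in its first state. Moreover:

- $s\models\mathsf A\psi$ iff every path from $s$ satisfies $\psi$.
- $\pi\models\psi_1\mathsf U_I\psi_2$ iff for some $p$ with $|p|\in I$ we have $\pi^p\models\psi_2$, and $\pi^q\models\psi_1$ for all $q<p$.
- $\pi\models\psi_1\mathsf R_I\psi_2$ iff for every $p$ with $|p|\in I$ we have $\pi^p\models\psi_2$, or $\pi^q\models\psi_1$ for some $q<p$.

We abbreviate $\mathsf F\psi=\top\,\mathsf U_{[0,\infty)}\psi$ and $\mathsf G\psi=\bot\,\mathsf R_{[0,\infty)}\psi$. A model satisfies $\varphi$ if its initial state does.

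## 3 Timed Simulation

**Definition 3.1.** A relation $\mathcal R$ between the states of $M_1$ and $M_2$ is a *timed simulation* over a set $AP$ of propositions if:

1. the initial states are related;
2. related states have the same clock valuation and satisfy the same propositions of $AP$;
3. whenever $s\,\mathcal R\,t$, every transition $s\to s'$ has an answer $t\to t'$ with $s'\,\mathcal R\,t'$. A delay is answered by the same delay, and an action transition by an action transition.

The last sentence is absent from [12, Definition 3.1]. Every timed simulation in our sense is therefore one in the sense of [12].

**Theorem 3.2.** *If there is a timed simulation over $AP$ between $M_1$ and $M_2$, in the sense of Definition 3.1, then $M_2\models\varphi$ implies $M_1\models\varphi$ for every TACTL\* formula $\varphi$ over $AP$.*

*Proof.* Call a path $\pi$ of $M_1$ and a path $\rho$ of $M_2$ *parallel* if they have the same delays and their states at each position are related. If $s\,\mathcal R\,t$, then every path from $s$ has a parallel path from $t$: answer its transitions one by one. Time diverges because the delays are the same. States inside a delay are related because a partial delay has only one possible answer.

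By induction on formulae, truth passes from $t$ to $s$ whenever $s\,\mathcal R\,t$, and from $\rho$ to a parallel $\pi$. Literals are covered by condition 2, and $\wedge,\vee$ are immediate. The clauses for $\mathsf U_I$ and $\mathsf R_I$ mention only positions and times, which $\pi$ and $\rho$ share, and they use subformulae only positively, on suffixes that are again parallel. Finally, if $t\models\mathsf A\psi$, then each path from $s$ is parallel to a path from $t$ that satisfies $\psi$. Hence $s\models\mathsf A\psi$. ∎

## 4 Variable Abstraction

### 4.1 Definition

An abstraction is specified by a finite set $\mathcal F$ of pairs $(f,\mathit{Sc})$. The mapping $f:\mathit{Eval}_{W_f}\to\mathit{Eval}_{Z_f}$ replaces variables $W_f\subseteq\mathcal V$ by its own fresh variables $Z_f$. The *scope* $\mathit{Sc}$ is a set of locations of the agents. Let $W=\bigcup W_f$ and $Z=\bigcup Z_f$.

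As in [9], each agent treats the removed variables that belong to it. The variables *hidden* at $l\in\mathit{Loc}^i$ and at $\mathbf l\in\mathit{Loc}$ are

$$H^i(l)=\mathcal V^i\cap\bigcup\{W_f\mid(f,\mathit{Sc})\in\mathcal F,\ l\in\mathit{Sc}\},\qquad H(\mathbf l)=\bigcup_iH^i(l^i).$$

**Local domain approximation.** Guesses are drawn from a function $d:\mathit{Loc}\to\mathcal P(\mathit{Eval}_{\mathcal V})$. A state $(\mathbf l,\eta,\upsilon)$ is *covered* if $\eta\in d(\mathbf l)$. We call $d$ an *over-approximation* if it covers all reachable states.

It suffices to over-approximate the system with its clocks erased, since erasing clocks turns runs into runs. This is what [12, Algorithm 2] does. It starts from $\eta_0$ at the initial location and propagates values along edges until nothing changes. For its output, the set of all covered states is therefore closed under transitions.

We write $d^i(l)$ for the union of the sets $d(\mathbf l)$ with $l^i=l$.

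**Abstraction generation.** Let $e$ be an edge of $G^i$ from $l$ to $m$, with guard $g$ and action $\alpha$, and put $K=H^i(l)\cup H^i(m)$. The abstract graph replaces $e$ by one *copy* $e_\eta$ for each $\eta\in d^i(l)$. The copy has guard $g[K=\eta(K)]$ and action

$$\underbrace{H^i(l):=\eta(H^i(l))}_{\text{guess}}\ ;\quad\alpha\ ;\quad\underbrace{H^i(m):=\eta_0(H^i(m))}_{\text{erase}}.\tag{1}$$

An edge with neither end in a scope is kept, and serves as its own copy.

Each $Z_f$ has initial value $f(\eta_0|_{W_f})$. A copy first resets $Z_f$ to this value if $l\in\mathit{Sc}$, and sets it to $f(\eta|_{W_f})$ after $\alpha$ if $m\in\mathit{Sc}$. No guard or action reads $Z$, so these assignments play no part below.

Locations, invariants, synchronisation labels, clock constraints and resets are unchanged. The resulting TMAS graph is $\mathcal A^{\mathit{may}}_{\mathcal F}(MG)$. For one pair $(f,\mathit{Sc})$, this is the construction of [12, Algorithms 1 and 3].

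**Shared variables.** We call $\mathcal F$ *compatible* with $MG$ if the following hold.

- **(C1)** Agents agree on what is hidden: $H(\mathbf l)\cap\mathcal V^i=H^i(l^i)$ for all $\mathbf l$ and $i$.
- **(C2)** In every synchronising move, the sender's action changes no variable that the receiver hides at the source of its edge.

Both conditions hold when all removed variables are local, as in [9] and in all experiments of [12]. They also hold when $N=1$. Thus abstraction of the combined graph $G_{MG}$, which is the setting of the proof in [12], is compatible for *every* choice of variables and of global locations as scopes.

### 4.2 Correctness

For $\eta\in\mathit{Eval}_{\mathcal V}$ and $\theta\in\mathit{Eval}_{\mathcal V\cup Z}$, the *disagreement set* is

$$\Delta(\eta,\theta)=\{v\in\mathcal V\mid\eta(v)\ne\theta(v)\}.$$

**Theorem 4.1.** *Let $M_1=\mathcal M(MG)$ and $M_2=\mathcal M(\mathcal A^{\mathit{may}}_{\mathcal F}(MG))$, where $\mathcal F$ is compatible with $MG$. Let $S$ be a set of covered states of $M_1$ that contains the initial state and is closed under transitions. Then, for every $V\subseteq\mathcal V\setminus W$ and $AP\subseteq\mathit{Cond}_V\cup\mathit{Loc}$, the relation*

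$$\mathcal R=\bigl\{\bigl((\mathbf l,\eta,\upsilon),(\mathbf l,\theta,\upsilon)\bigr)\ \bigm|\ (\mathbf l,\eta,\upsilon)\in S,\ \ \Delta(\eta,\theta)\subseteq H(\mathbf l)\bigr\}$$

*is a timed simulation over $AP$ between $M_1$ and $M_2$.*

*Proof.* Initially $\Delta=\varnothing$. Related states satisfy the same propositions because $\Delta\subseteq W$.

Given related states as displayed, answer a delay by the same delay, and a move by the copies $e_\eta$ of its edges. These copies exist because $\eta\in d(\mathbf l)$. The concrete successor lies in $S$, and copies differ from their originals only in guards and actions, so only these need checking. By (C1), for every agent $i$,

$$\Delta\cap\mathcal V^i\subseteq H^i(l^i).\tag{2}$$

*Guards.* The guard of a copy takes the values of $K\supseteq H^i(l^i)$ from $\eta$. By (2), $\theta$ agrees with $\eta$ on its remaining variables. So it holds in $\theta$, since the original guard holds in $\eta$.

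*Actions.* Let agent $i$ go from $l^i$ to $m$, giving the global location $\mathbf l'$. Run $\alpha$ on the concrete side and (1) on the abstract side. By (2), the guess removes $\mathcal V^i$ from $\Delta$. Then $\alpha$, which reads and writes only $\mathcal V^i$, does the same on both sides. The erasure adds at most $H^i(m)$. Hence the new disagreement set satisfies

$$\Delta'\subseteq\bigl(H(\mathbf l)\setminus\mathcal V^i\bigr)\cup H^i(m)\subseteq H(\mathbf l').$$

For a synchronisation, apply this calculation to the sender and then to the receiver. By (C2), the values that the receiver guesses from $\eta$ are still the current concrete values. ∎

For any over-approximation $d$, we can take $S$ to be the set of reachable states. For the output of [12, Algorithm 2], we can take all covered states. Theorems 3.2 and 4.1 now give the correctness of the method.

**Corollary 4.2.** *Let $d$ be an over-approximation and let $\mathcal F$ be compatible with $MG$. Then, for every TACTL\* formula $\varphi$ over $\mathit{Cond}_{\mathcal V\setminus W}\cup\mathit{Loc}$,*

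$$\mathcal M(\mathcal A^{\mathit{may}}_{\mathcal F}(MG))\models\varphi\qquad\text{implies}\qquad\mathcal M(MG)\models\varphi .$$

The relation of [12, Theorem 4.1], which we denote by $\mathcal R_V$, requires equal locations and clocks, agreement on $V$ inside the scope, and agreement on $\mathcal V$ outside it. For one pair $(f,\mathit{Sc})$ applied to one graph, $H(\mathbf l)$ is $W$ inside the scope and empty outside. Thus $\mathcal R$ is exactly $\mathcal R_{\mathcal V\setminus W}$ restricted to $S$, and it is contained in every $\mathcal R_V$.

## 5 Counterexamples to the Uncorrected Statements

In all examples there are no clocks, each agent has one location, and all variables are Boolean and initially $0$. In Examples 5.1–5.4, we remove $W=\{w\}$ using any mapping $f$, and $d$ is computed by [12, Algorithm 2]. There each agent also has an idle loop, which rules out deadlocks.

**Example 5.1 ($V$ cannot be arbitrary in the relation).** A single agent has variables $u,w,y$ and loops $u:=1$ and $y:=u$. Its location is in the scope, and $V=\{y\}$. The reachable concrete state with $u=1$ and $w=y=0$ is $\mathcal R_V$-related to the abstract initial state. The former has a successor with $y=1$, and the latter has none. So $\mathcal R_V$ is not a simulation, even on reachable states.

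**Example 5.2 (Uncovered states must be excluded).** A single agent has variables $w,y$ and the loop $y:=w$. Its location is in the scope, and $d$ allows only $w=0$. The concrete state with $w=1$ and $y=0$ is $\mathcal R_{\mathcal V\setminus W}$-related to the abstract initial state. Again, only the former has a successor with $y=1$.

**Example 5.3 ((C1) cannot be dropped).** Two agents share $w$. The first has the loop $w:=1$, and the second has the loop $y:=w$. Only the location of the first is in the scope. There are no channels, so (C2) holds. Every abstract action of the first agent ends by erasing $w$, so the second always reads $0$.

**Example 5.4 ((C2) cannot be dropped).** Two agents share $w$, and both locations are in the scope, so (C1) holds. The first has a $ch!$ loop with action $w:=1$. The second has a $ch?$ loop with guard $w=0$ and action $y:=w$. The concrete synchronisation sets $y$ to $1$. In the abstraction, only copies of the receiver that guess $w=0$ are enabled, and they set $y$ to $0$.

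In Examples 5.3 and 5.4, the formula $\mathsf{AG}(y=0)$ holds in the abstract model and fails in the concrete one. No change of the relation can repair these two cases.

**Example 5.5 (Actions must answer actions).** Let $M_1$ come from a graph whose only edge is an idle loop, and $M_2$ from a graph whose only edge is the loop $y:=1$. The pair of initial states forms a timed simulation in the sense of [12, Definition 3.1], because every transition can be answered by a delay. Yet $\mathsf{AF}(y=1)$ holds in $M_2$ and fails in $M_1$.

## 6 Conclusions

Given an over-approximation of the reachable values and a compatible choice of variables, the correctness of variable abstraction for timed MAS follows from the inclusion $\Delta\subseteq H(\mathbf l)$. The same calculation covers all scopes, any number of mappings, and synchronisation.

Compatibility matters only when shared variables are removed agent by agent. A tool can ensure it by syntactic checks, or avoid it by abstracting the combined graph. The proof uses $d$ only to know that the correct guess is available, so it applies unchanged to any sharper over-approximation, including one computed with the help of clock zones.

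## References

[1] R. Alur, C. Courcoubetis, and D. Dill. 1993. Model-checking in dense real-time. *Information and Computation* 104(1), 2–34.

[2] C. Baier and J.-P. Katoen. 2008. *Principles of Model Checking*. MIT Press.

[3] J. Berendsen and F. Vaandrager. 2008. Compositional abstraction in real-time model checking. In *Proceedings of FORMATS*.

[4] M. Bozga, J.-C. Fernandez, and L. Ghirvu. 1999. State space reduction based on live variables analysis. In *Proceedings of SAS*.

[5] H. Chen, M. Zhang, and F. Vaandrager. 2025. Compositional abstraction for timed systems with broadcast synchronization. In *Proceedings of CAV*. arXiv:2505.12436.

[6] E. M. Clarke, O. Grumberg, and D. E. Long. 1994. Model checking and abstraction. *ACM TOPLAS* 16(5), 1512–1542.

[7] P. Cousot and R. Cousot. 1977. Abstract interpretation: A unified lattice model for static analysis of programs by construction or approximation of fixpoints. In *Proceedings of POPL*, 238–252.

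[8] O. Grumberg and D. E. Long. 1994. Model checking and modular verification. *ACM TOPLAS* 16(3), 843–871.

[9] W. Jamroga and Y. Kim. 2023. Practical abstraction for model checking of multi-agent systems. In *Proceedings of KR*, 384–394. arXiv:2202.12016.

[10] W. Jamroga and Y. Kim. 2023. Practical model reductions for verification of multi-agent systems. In *Proceedings of IJCAI*, 7135–7139. arXiv:2307.10068.

[11] H. E. Jensen, K. G. Larsen, and A. Skou. 2000. Scaling up Uppaal: Automatic verification of real-time systems using compositionality and abstraction. In *Proceedings of FTRTFT*.

[12] Y. Kim, W. Jamroga, W. Penczek, and L. Petrucci. 2025. Practical abstractions for model checking continuous-time multi-agent systems. In *Proceedings of AAMAS*. arXiv:2503.12976.

[13] K. Yorav and O. Grumberg. 2004. Static analysis for state-space reductions preserving temporal logics. *Formal Methods in System Design* 25(1), 67–96.
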